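# The Breakdown Point and Computational Limits of Huber-Type Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to make policy evaluation robust is to pass the temporal-difference error through a Huber score. Liu, Tu, Chen and Zhang (2023) solve the resulting equation by an online Newton method, ROPE. They bound its bias by a multiple of $\sqrt d\,\tau\kappa$, where $\kappa=\alpha+\tau^{-1-\min(\delta,2)}$, $\tau$ is the threshold, $\alpha$ is the contamination rate, and the noise has $1+\delta$ moments. We determine how far such a guarantee can be extended. Let $\gamma$ be the discount factor and $L$ the largest leverage of a state. If $\kappa\lesssim(1-\gamma)/\sqrt L$, then ROPE converges and the factor $\sqrt d$ can be removed. If $\kappa\gtrsim(1-\gamma)/\sqrt L$ and $\gamma\ge\gamma_0>1/2$, the equation may have no solution, and ROPE may diverge linearly even when started at the true parameter. Its breakdown point under the best threshold is therefore of exact order $(1-\gamma)/\sqrt L$, although the statistical problem tolerates a constant fraction of outliers. Polynomially beyond this boundary, solving the equation is PPAD-hard for every $\gamma>0$, and deciding whether it has a solution is NP-hard for $\gamma>1/2$. All the examples are on-policy, with linear features and zero value function.

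*Keywords*: Robust policy evaluation; breakdown point; Huber loss; online Newton method; PPAD.

## 1 Introduction

Reinforcement learning is often applied to rewards that are heavy-tailed or occasionally corrupted. For policy evaluation with linear features, the least-squares temporal-difference (TD) equation is sensitive to both problems. It is otherwise very well behaved: under on-policy sampling it has exactly one solution, and a linear solver finds it (Tsitsiklis and Van Roy, 1997).

Liu et al. (2023) replace the squared loss by a smoothed Huber loss and develop online estimation and inference for the resulting equation. Their analysis is perturbative, since its induction needs $\sqrt d$ times the error rate to be small. They assume that the population equation has a root, for motivation only, and they initialize their method by solving its sample version with a constant threshold.

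In regression these steps are harmless. The Huber equation is the optimality condition of a convex program. Its solution stays bounded whenever each response is corrupted with probability below one half, whatever the leverage of the design. The TD equation is not an optimality condition. We ask how much of this robustness it retains.

Our contributions are as follows.

- We extend the convergence guarantee for ROPE to the range $\kappa\le c(1-\gamma)/\sqrt L$. In this range its limiting error is at most $\tfrac54\tau\kappa/(1-\gamma)$. This bound is dimension-free and sharp up to a constant.
- We show that the range is optimal jointly in the contamination rate, the threshold, the leverage and the horizon. Beyond it we construct a two-dimensional example in which the equation has no root and the error of ROPE grows linearly with the sample size. Skewed noise can cause this without any outliers.
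- We show that a better solver does not remove the obstacle. For fixed $\gamma$, the equation is easy when $L\le c\kappa^{-2}$ and computationally hard when $L=\kappa^{-2-\nu}$, for any $\nu>0$. Hardness persists when the true parameter is supplied.

### 1.1 Related Works

The classical failures of linear TD learning involve off-policy sampling (Baird, 1995) or control, where a fixed point may not exist (de Farias and Van Roy, 2000; Mehta and Meyn, 2026). Our examples have a fixed policy and on-policy data.

Clipping the TD error was popularized by Mnih et al. (2015). Patterson et al. (2023) describe the fixed point of that update as an open question, and propose a different objective. Cayci and Eryilmaz (2023) handle heavy tails using growing clipping radii and a projection. To our knowledge, neither the breakdown point nor the complexity of the on-policy Huber equation has been determined.

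In regression, the bias of Huber estimation is studied by Sun et al. (2020). The closest negative result is due to Chen et al. (2021). They show that convex losses are suboptimal under random response contamination with arbitrary covariates. We share their idea that a bias acquired at ordinary points is magnified at points with large features. In their setting a minimizer still exists and is computable. Diakonikolas et al. (2026) study computational barriers to optimal rates under response contamination. Zhu (2018) proves NP-hardness for instrumental-variable quantile regression, where instruments and regressors may be chosen freely. Here they are tied together by a stationary chain. Our PPAD reduction starts from the Pure-Circuit problem of Deligkas et al. (2022).

### 1.2 Paper Organization and Notations

Section 2 sets up the problem. Section 3 determines the breakdown point, Section 4 gives the hardness results, and Section 5 concludes. Proofs are in the Appendix.

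We write $|\cdot|$ for the Euclidean norm, and set $h=1/(1-\gamma)$ and $r=\min(\delta,2)$. The notation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants. The smoothed Huber score is $g_\tau(x)=\tau g(x/\tau)$, where $g(x)=x/\sqrt{1+x^2}$. It satisfies $0<g'\le1$, $|g''|\le1$, and

$$|g(x)-x|\le\min\{|x|,\tfrac12|x|^3\},\qquad 1-g'(x)\le\min\{1,\tfrac32x^2\},\qquad 0<1-|g(x)|\le\frac1{1+x^2}.\tag{1}$$

## 2 Robust Policy Evaluation with a Fixed Threshold

Let $(s_i)$ be the states visited by the policy and $\phi(s)\in\mathbb R^d$ the features. Put $X_i=\phi(s_i)$ and $Z_i=\phi(s_i)-\gamma\phi(s_{i+1})$, and let $b_i$ be the observed reward. Write $H=\mathbb E[XZ^\top]$ and $\Gamma=\mathbb E[XX^\top]$.

**Condition 1.** The sequence $(s_i)$ is a stationary, irreducible and aperiodic Markov chain on a finite set.

**Condition 2.** The matrix $\Gamma$ is invertible, and $\max_s\phi(s)^\top\Gamma^{-1}\phi(s)\le L$.

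**Condition 3.** Given the states, the rewards are independent with laws $(1-\alpha)P+\alpha Q$, where $P$ and $Q$ may depend on the current transition. The target is $\theta^*=H^{-1}\mathbb E_P[Xb]$, and
$$\mathbb E_P\big[|Z^\top\theta^*-b|^{1+\delta}\,\big|\,X,Z\big]\le1.$$

Let $\mathcal M(\gamma,L,\delta,\alpha)$ be the class of such instances, in any dimension. We measure errors by $\|\theta\|_\Gamma=|\Gamma^{1/2}\theta|$, the root mean square of the corresponding value function. We measure residuals by $\|y\|_*=|\Gamma^{-1/2}y|$.

After whitening the features, these instances satisfy Conditions 1–4 of Liu et al. (2023). Their feature bound is $C_X=\sqrt L$, and the singular values of $H$ lie in $[1-\gamma,1+\gamma]$. Always $L\ge d$, and $L\asymp d$ for well-spread features.

For $\tau\ge1$, the Huber equation is

$$F_\tau(\theta):=\mathbb E\big[Xg_\tau(Z^\top\theta-b)\big]=0,\tag{2}$$

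where the expectation includes the outliers. ROPE with threshold $\tau$ holds $\hat\theta_i=\hat\theta_0$ for $i\le n_0$. For $n>n_0$ it solves

$$\hat H_n(\hat\theta_n-\bar\theta_n)=-G_n,\tag{3}$$

where

$$\bar\theta_n=\frac1n\sum_{i=1}^n\hat\theta_{i-1},\quad G_n=\frac1n\sum_{i=1}^nX_ig_\tau(Z_i^\top\hat\theta_{i-1}-b_i),\quad \hat H_n=\frac1n\sum_{i=1}^nX_iZ_i^\top g'_\tau(Z_i^\top\hat\theta_{i-1}-b_i).$$

This is the case $\beta_1=\beta_2=0$ of Theorem 1 in Liu et al. (2023). It is the relevant case for a breakdown point, because their bound grows with the threshold when $\alpha$ is fixed. The part of that bound which persists as $n\to\infty$ is a multiple of $\sqrt d\,\tau\kappa$, where

$$\kappa=\alpha+\tau^{-1-r}.$$

## 3 The Breakdown Point of ROPE

### 3.1 Convergence below the Boundary

**Theorem 1.** *Suppose $\kappa\le(1-\gamma)/(250\sqrt L)$. For every instance in $\mathcal M(\gamma,L,\delta,\alpha)$, equation (2) has a root $\theta^*_\tau$ with*

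$$\|\theta_\tau^*-\theta^*\|_\Gamma\le\frac54\cdot\frac{\alpha\tau+\tau^{-r}}{1-\gamma}.\tag{4}$$

*If also $\|\hat\theta_0-\theta^*\|_\Gamma\le\tau\sqrt{1-\gamma}/(90\sqrt L)$, then:*

*(i) the iteration $\theta\leftarrow\theta-H^{-1}F_\tau(\theta)$ started at $\hat\theta_0$ converges to $\theta_\tau^*$ geometrically with ratio $1/5$;*

*(ii) with probability tending to one as $n_0\to\infty$, ROPE is well defined and $\hat\theta_n\to\theta_\tau^*$.*

The bound (4) is attained up to a constant by a one-state chain with the noise of Lemma 2 in the Appendix. Neither $d$ nor $L$ appears in (4). One might therefore expect that $L$ can be removed from the hypothesis too. The next theorem shows that the hypothesis is optimal up to its constant.

### 3.2 Divergence above the Boundary

**Theorem 2.** *For every $\gamma_0\in(1/2,1)$ there is a constant $C$ with the following property. Let $\gamma\in[\gamma_0,1)$, $\delta>0$, $\tau\ge1$ and $\alpha\in[0,1)$. Suppose*

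$$L\ge C^2\qquad\text{and}\qquad\kappa\ge C\,\frac{1-\gamma}{\sqrt L}.$$

*Then $\mathcal M(\gamma,L,\delta,\alpha)$ contains an instance with $d=2$ and $\theta^*=0$ such that:*

*(i) $\inf_\theta\|F_\tau(\theta)\|_*>0$, so (2) has no root;*

*(ii) with probability tending to one as $n_0\to\infty$, ROPE started at $\hat\theta_0=\theta^*$ is well defined and*
$$\liminf_{n\to\infty}\frac{\|\hat\theta_n-\theta^*\|_\Gamma}{n}>0.$$

*The rewards in this instance are i.i.d., independent of the states, and bounded by $\tau$.*

The example works in two stages. First, the bias $\tau\kappa$ accumulates over the horizon and shifts one parameter by about $h\tau\kappa$. On a rarely visited path where the corresponding feature has size $\sqrt L$, this shift creates TD errors of size $\sqrt L\,\tau\kappa$. Second, those errors push another parameter for about $h$ consecutive steps. Only one transition pushes back, and the Huber score caps its contribution at $\tau$. Equilibrium becomes impossible once $h\sqrt L\,\tau\kappa\gtrsim\tau$.

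The proof shows that part (i) survives small changes of the transition frequencies and of the reward law. Thus the sample equation also has no root for all large $n$, almost surely. Perturbing the features by $\eta$ can create roots only at distance of order $1/\eta$ or more.

Call $(\alpha,\tau)$ *safe* if, on every instance in the class, ROPE started at $\theta^*$ stays bounded with probability tending to one as $n_0\to\infty$. Theorems 1 and 2 give the following.

**Corollary 3.** *Let $\gamma\ge\gamma_0>1/2$ and let $L$ exceed a constant depending on $\gamma_0$. With constants depending only on $\gamma_0$,*

$$\sup\{\alpha:(\alpha,\tau)\text{ is safe for some }\tau\ge1\}\asymp\frac{1-\gamma}{\sqrt L},$$

$$\inf\{\tau\ge1:(0,\tau)\text{ is safe}\}\asymp\Big(\frac{\sqrt L}{1-\gamma}\Big)^{1/(1+r)}.$$

In particular, a smallness condition cannot be omitted from Theorem 1 of Liu et al. (2023). There is no conflict with their asymptotic regime, in which the instance is fixed, $\tau_n\to\infty$ and $\alpha_n\tau_n\to0$.

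**Remark 1 (The statistical problem does not break down).** Let $0<\alpha\le1/4$ and $A=\alpha^{-1/(1+\delta)}$. For each of the finitely many values of $(X,Z)$, Markov's inequality puts more than half of the reward law within $3$ of $Z^\top\theta^*$. The sample median is therefore eventually within that distance. Clip the rewards at this median plus or minus $3+A$. The resulting conditional mean differs from the clean one by at most $A^{-\delta}+\alpha(7+A)$. Least-squares TD on the clipped rewards thus has limiting error $O(\alpha^{\delta/(1+\delta)}/(1-\gamma))$, for every $L$.

**Remark 2 (Small discount factors).** Theorem 2 does not extend to $\gamma<1/2$. Put $v=(\theta-\theta^*)/\tau$, $V=\phi(s_i)^\top v$, $V'=\phi(s_{i+1})^\top v$ and $e=(Z_i^\top\theta^*-b_i)/\tau$. Since $xg(x)\ge|x|-1$,
$$Vg(V-\gamma V'+e)\ge|V|-2\gamma|V'|-1-2|e|.$$
Hence $v^\top F_\tau(\theta)/\tau\ge\{(1-\alpha)(1-2\gamma)-\alpha\}\mathbb E|V|-3$. If $\alpha<(1-2\gamma)/(2-2\gamma)$, roots therefore exist by Brouwer's theorem and are bounded uniformly in $Q$. At $\gamma=0$ this recovers the regression value $1/2$.

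## 4 Computational Hardness beyond the Boundary

We now allow any algorithm and give it the entire instance. The transition matrix, the features and the finitely supported reward laws are listed as rational numbers. The true parameter always satisfies $\|F_\tau(\theta^*)\|_*\le\tau\kappa$, by (8) below. Call $\theta$ a *$\nu$-root* if

$$\|F_\tau(\theta)\|_*\le\tau\kappa^{1+\nu}.$$

**Theorem 4.** *Fix rational numbers $\gamma\in(0,1)$, $\delta>0$ and $\nu\in(0,1]$. Consider inputs consisting of $(\alpha,\tau)$ and an instance in $\mathcal M(\gamma,\kappa^{-2-\nu},\delta,\alpha)$ with $\theta^*=0$.*

*(i) Finding a $\nu$-root is PPAD-hard, on a family of inputs that all have exact roots.*

*(ii) If $\gamma>1/2$, it is NP-hard to distinguish inputs with an exact root from inputs with no $\nu$-root.*

*Both statements hold if $\alpha=0$, and both hold if all clean rewards are zero. In the hard instances, $1/\kappa$ is polynomial in the number of states, and the mixing time is bounded in terms of $\gamma$ alone.*

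Both exponents are optimal. If the leverage is at most $(1-\gamma)^2(250\kappa)^{-2}$, Theorem 1(i) solves the equation in logarithmically many iterations. If the tolerance is relaxed to $\tau\kappa$, then $\theta=0$ is an answer. The restriction $\gamma>0$ is also needed, since the problem is convex at $\gamma=0$.

The proof rests on a representation result, Lemma 3. Stationarity ties $Z$ to $X$, but the fields in (2) can nevertheless approximate, up to scale, any one-hidden-layer network with activation $g$. For $\gamma>1/2$ the approximation is uniform on the whole space.

**Remark 3 (The sample equation).** The reductions tolerate a uniform error of $0.01$ in the rescaled field of Lemma 4. There are polynomially many possible observations, and the mixing time is bounded. A trajectory of polynomial length therefore achieves this accuracy with high probability. So Theorem 4 also holds, under randomized reductions, for the sample equation used to initialize ROPE.

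## 5 Concluding Remarks

The quantity $\kappa\sqrt L/(1-\gamma)$ governs Huber-type policy evaluation. When it is small, ROPE converges with a dimension-free bias. When it exceeds a constant, ROPE can diverge for discount factors above one half. When it is polynomially large, the estimating equation is intractable for every positive discount factor.

Our positive result is asymptotic in $n$ and assumes a stationary outlier law. We have not determined the smallest admissible $n_0$, or the behaviour of the breakdown point as $\gamma\downarrow1/2$.

## References

Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.

Cayci, S. and Eryilmaz, A. (2023). Provably robust temporal difference learning for heavy-tailed rewards. arXiv:2306.11455.

Chen, S., Koehler, F., Moitra, A. and Yau, M. (2021). Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. *FOCS*.

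de Farias, D. P. and Van Roy, B. (2000). On the existence of fixed points for approximate value iteration and temporal-difference learning. *J. Optim. Theory Appl.* 105.

Deligkas, A., Fearnley, J., Hollender, A. and Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. *FOCS*; arXiv:2209.15149.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

Liu, W., Tu, J., Chen, X. and Zhang, Y. (2023). Online estimation and inference for robust policy evaluation in reinforcement learning. arXiv:2310.02581.

Mehta, P. and Meyn, S. (2026). Optimistic training and convergence of Q-learning. arXiv:2602.06146.

Mnih, V. et al. (2015). Human-level control through deep reinforcement learning. *Nature* 518.

Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint.

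Patterson, A., Liao, V. and White, M. (2023). Robust losses for learning value functions. *IEEE Trans. Pattern Anal. Mach. Intell.* 45(5).

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* 115.

Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.

Zhu, Y. (2018). Learning non-smooth models: Instrumental variable quantile regressions and related problems. arXiv preprint.

## 6 Appendix

### 6.1 Technical Lemmas

Recursion (3) makes sense for a general score $U(v,\zeta_i)$. One takes $G_n$ and $\hat H_n$ to be the averages of $U(v_{i-1},\zeta_i)$ and $\nabla U(v_{i-1},\zeta_i)$. The recursion is equivariant under affine changes of $v$, and is unchanged when $U$ is multiplied by an invertible matrix.

**Lemma 1.** *Let $(\zeta_i)$ be stationary and ergodic. Suppose $U$ and its first two derivatives in $v$ are uniformly bounded, and let $\bar U(v)=\mathbb EU(v,\zeta)$. Suppose $\bar U(v^\dagger)=0$. Assume that, for some norm and some invertible $A$,*
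$$\|A^{-1}\nabla\bar U(v)-I\|\le\tfrac15\quad\text{on }B=\{v:\|v-v^\dagger\|\le\rho\}.$$
*If $v_0\in B$, then with probability tending to one as $n_0\to\infty$, the recursion is well defined and $v_n\to v^\dagger$.*

*Proof.* We may take $A=I$ and $v^\dagger=0$. For a constant $K$ chosen below, call a sequence in $B$ *slow* if $\|v_i-v_{i-1}\|\le K/i$ for all but at most one $i$. Define

$$\varepsilon_n=\sup_{\text{slow }(v_i)}\ \max_{j=0,1}\Big\|\frac1n\sum_{i=1}^n\{\nabla^jU(v_{i-1},\zeta_i)-\nabla^j\bar U(v_{i-1})\}\Big\|.$$

We claim that $\varepsilon_n\to0$ almost surely. For constant sequences, the sums are $o(n)$ uniformly over $B$, by the ergodic theorem and equicontinuity. For a slow sequence, cut $\{1,\dots,n\}$ into $m^2$ nearly equal blocks. Discard the first $m$ blocks and the block with the exceptional jump, at a cost $O(1/m)$. On each remaining block the sequence moves by $O(K/m)$, so it can be replaced by a constant at that cost. Thus $\limsup\varepsilon_n=O((K+1)/m)$ for every $m$, which proves the claim.

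Work on the event that $\varepsilon_n\le\min(1/20,\rho/4)$ for all $n>n_0$. Its probability tends to one. Suppose that $n>n_0$ and that $v_0,\dots,v_{n-1}$ is slow. With $\mu_n=n^{-1}\sum_{i<n}\|v_i\|$,
$$\|\hat H_n-I\|\le\tfrac14,\qquad\|G_n-\bar v_n\|\le\tfrac15\mu_n+\varepsilon_n.$$
Since $v_n=\hat H_n^{-1}\{(\hat H_n-I)\bar v_n-(G_n-\bar v_n)\}$, we obtain

$$\|v_n\|\le\tfrac35\mu_n+\tfrac43\varepsilon_n\le\rho.\tag{5}$$

The bounded averages $\bar v_n$, $G_n$ and $\hat H_n$ change by $O(1/n)$ per step, and $\|\hat H_n^{-1}\|\le4/3$. Hence $\|v_n-v_{n-1}\|\le K/n$ for $n>n_0+1$, where $K$ depends only on $\rho$ and the bounds on $U$. With this $K$, the whole sequence is slow by induction. Finally, (5) gives $\limsup\|v_n\|\le\frac35\limsup\|v_n\|$, so $v_n\to0$. ∎

**Lemma 2.** *Let $0<\lambda\le\min(\kappa,1)$. There is a random variable $\xi\in[-1,1]$, taking at most three values, such that i.i.d. rewards $b=\tau\xi$ independent of the states satisfy Condition 3 with $\theta^*=0$. The function $f(x)=\mathbb Eg(x-\xi)$ satisfies $|f|<1$, $0<f'\le1$, $f'\ge5^{-3/2}$ on $[-1,1]$, and*

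$$\sup|f-g|\le\lambda^{1/3},\qquad\sup|f'-g'|\le\lambda^{1/3}.\tag{6}$$

*Its unique zero $a$ satisfies $a\asymp-f(0)\asymp\lambda$, with absolute constants.*

*Proof.* Suppose first that $\alpha\ge\kappa/2$. Let the clean rewards be zero, and choose $Q$ so that $\xi=1$ with probability $\lambda/2$ and $\xi=0$ otherwise. Then $-f(0)=\lambda/\sqrt8$ and $\mathbb E\xi^2\le\lambda^{2/3}$.

Otherwise $\tau^{-1-r}\ge\lambda/2$, and we take $Q=P$. Put $q=1$ if $\delta\le2$ and $q=1/\tau$ if $\delta>2$. Put $p=\lambda/(6q^3)\le1/3$. Let $\xi$ equal $-q$, $q/2$ and $0$ with probabilities $p$, $2p$ and $1-3p$. Then
$$\mathbb E\xi=0,\qquad\mathbb E|\tau\xi|^{1+\delta}\le3p(\tau q)^{1+\delta}\le1,\qquad\mathbb E\xi^2\le3(pq^3)^{2/3}\le\lambda^{2/3},$$
and
$$-f(0)=pq\{(1+q^2/4)^{-1/2}-(1+q^2)^{-1/2}\}\asymp pq^3\asymp\lambda.$$

In both cases $\mathbb E|\xi|\le\lambda^{1/3}$. This gives (6), since $g$ and $g'$ are 1-Lipschitz. On $[-1,1]$ we have $f'\ge g'(2)=5^{-3/2}$. Since $f(1)\ge0$, it follows that $a\in(0,1]$ and $a\asymp-f(0)$. ∎

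### 6.2 Proof of Results in Section 3

**Proof of Theorem 1.** We use a Newton–Kantorovich argument in the norm $\|v\|_H=(v^\top Hv)^{1/2}$. This is the Dirichlet-type norm familiar from TD learning (Ollivier, 2018).

Whiten the features so that $\Gamma=I$. Stationarity gives $\|v\|_H^2\ge(1-\gamma)|v|^2$ and
$$2\|v\|_H^2=(1-\gamma^2)|v|^2+\mathbb E(Z^\top v)^2.$$
Also $\|H^{-1}y\|_H^2=(H^{-1}y)^\top y$. Consequently,

$$|v|\le\sqrt h\|v\|_H,\qquad\mathbb E(Z^\top v)^2\le2\|v\|_H^2,\qquad\|H^{-1}y\|_H\le\sqrt h|y|.\tag{7}$$

Put $v=(\theta-\theta^*)/\tau$, $e=(Z^\top\theta^*-b)/\tau$ and $U(v)=Xg(Z^\top v+e)$. Then $\bar U(v)=F_\tau(\theta)/\tau$.

By (1), $|g(e)-e|\le|e|^{1+r}$. Hence $\mathbb E[g(e)\mid X,Z]$ differs from $(1-\alpha)\mathbb E_P[e\mid X,Z]$ by at most $\kappa$. We have $\mathbb E_P[Xe]=0$, and $\mathbb E|X^\top y|\le1$ for unit $y$. Therefore

$$|\bar U(0)|\le\kappa.\tag{8}$$

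This step does not use the smallness of $\kappa$.

Next, $\nabla\bar U(v)=\mathbb E[XZ^\top\omega]$ with $\omega=\mathbb E[g'(Z^\top v+e)\mid X,Z]$. By (1) and the inequality $\min(1+\delta,2)\ge\frac23(1+r)$,
$$0\le1-\omega\le|Z^\top v|+\alpha+\tfrac32\tau^{-\min(1+\delta,2)}\le|Z^\top v|+\tfrac52\kappa^{2/3}.$$

Let $y$ be a unit vector. For the first term use $|X^\top y|\le\sqrt L$, and for the second use $\mathbb E(X^\top y)^2=1$. The Cauchy–Schwarz inequality and (7) give
$$|y^\top(H-\nabla\bar U(v))w|\le\big(2\sqrt L\|v\|_H+3.6\,\kappa^{2/3}\big)\|w\|_H.$$

Set $\rho=1/(60\sqrt{hL})$. The hypothesis gives $\kappa^{2/3}\le h^{-2/3}/36$. Thus, for $\|v\|_H\le3\rho$,
$$\|I-H^{-1}\nabla\bar U(v)\|_H\le2\sqrt{hL}\,\|v\|_H+3.6\sqrt h\,\kappa^{2/3}\le\tfrac15.$$

The map $v\mapsto v-H^{-1}\bar U(v)$ is therefore a $1/5$-contraction on this ball. It moves the origin by at most $\sqrt h\kappa\le\rho/4$, so it maps the ball into itself. Its fixed point $v^\dagger$ satisfies $\|v^\dagger\|_H\le\frac54\sqrt h\kappa\le\rho$. By (7), this proves (4).

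Finally, $\|v_0\|_H\le\sqrt2|v_0|\le\rho$. The ball of radius $2\rho$ about $v^\dagger$ thus contains $v_0$ and lies in $\{\|v\|_H\le3\rho\}$. Part (i) follows from the contraction, and part (ii) from Lemma 1. ∎

**Proof of Theorem 2.** All constants in Steps 1–3 depend only on $\gamma_0$.

*Step 1: construction.* Fix $\gamma_1\in(1/2,\gamma_0)$, and fix $C_0\ge1$ with $\gamma_0(1-e^{-C_0})\ge\gamma_1$. Put $k=\lceil C_0h\rceil$. Then
$$\Lambda:=\sum_{i=1}^k\gamma^i=\gamma h(1-\gamma^k)\in[\gamma_1h,h].$$

Choose $K\ge1$ and $c_1>0$ with $2\gamma_1g(K/2)=1+2c_1$. The function $h\mapsto hg(K/h)$ is increasing and $h>2$. Hence $\Lambda g(K/h)\ge1+2c_1$.

Let $\varepsilon>0$ be a sufficiently small constant. Apply Lemma 2 with $\lambda=\min(\kappa,\varepsilon/h)$. By (6), $|f(x)-g(x)|\le|f(0)|+\lambda^{1/3}|x|$. For small $\varepsilon$ this gives

$$\Lambda f(K/h)\ge1+2c_1-h|f(0)|-K\lambda^{1/3}\ge1+c_1.\tag{9}$$

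Set $M=2K/(ha)$ and $W=kM^2/\varepsilon$. For small $\varepsilon$ we have $M\ge1$. The chain has states $o,*,k,k-1,\dots,0$, with features
$$\phi(o)=(1,0),\qquad\phi(*)=(0,0),\qquad\phi(i)=(M,\gamma^i).$$

At $o$ it stays with probability $W/(W+1)$. Otherwise it follows the cycle
$$o\to *\to k\to k-1\to\cdots\to0\to o.$$
With $T=W+k+3$, the loop at $o$ has stationary probability $W/T$, and every other transition has probability $1/T$. The rewards are those of Lemma 2.

*Step 2: leverage.* Suppose $\|(t,y)\|_\Gamma\le1$, that is,
$$(W+1)t^2+\sum_{i=0}^k(Mt+\gamma^iy)^2\le T.$$
Since $T\le2W$, we have $t^2\le2$. The triangle inequality gives
$$|y|\Big(\sum_{i=0}^k\gamma^{2i}\Big)^{1/2}\le\sqrt T+M\sqrt{2(k+1)}\le C'M\sqrt k.$$
Also $\sum_i\gamma^{2i}\ge\Lambda^2/k\ge c'k$. So $|y|=O(M)$, and $|\phi(s)^\top(t,y)|=O(M)$ for every $s$. The leverage is therefore
$$O(M^2)=O\big(\max\{(h\kappa)^{-2},\varepsilon^{-2}\}\big).$$
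This is at most $L$ when the constant $C$ in the theorem is large enough.

*Step 3: there is no root.* Write $\theta=\tau(t,y)$ and $x=t/h$. The value of $Z^\top\theta/\tau$ is:

- $x$ on the loop at $o$;
- $hx$ on $o\to*$;
- $Mx$ on each transition $i\to i-1$;
- $(M-\gamma)t+y$ on $0\to o$.

The remaining transition has $X=0$. Writing $F_\tau=(F_1,F_2)$, we obtain

$$\frac T\tau F_2=\Lambda f(Mx)+f\big((M-\gamma)t+y\big),\tag{10}$$

$$\frac T\tau(F_1-MF_2)=Wf(x)+f(hx)+(k-\Lambda)Mf(Mx)=:\Phi(x).\tag{11}$$

Write $\Phi/W=f+\Delta$. Then $\Delta(0)<0\le\Delta(a)$, and $0\le\Delta'\le(h+kM^2)/W\le2\varepsilon$. On $[-2a,2a]$ we have $|f'-1|\le2a+\lambda^{1/3}$. For small $\varepsilon$ it follows that $f'\ge1/2$ there, and

$$|\Phi'/W-1|\le\tfrac15\quad\text{on }[-2a,2a].\tag{12}$$

Moreover $\Phi(a/2)/W\le-a/4+\varepsilon a<0\le\Phi(a)$. The increasing function $\Phi$ thus has its zero at some $x^\dagger\in(a/2,a]$.

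If $x\le a/2$, then (11) is at most $\Phi(a/2)<0$. If $x\ge a/2$, then $Mx\ge K/h$, and (10) is at least $c_1$ by (9). This proves (i).

*Step 4: ROPE diverges.* Write $\hat\theta_n=\tau(t_n,y_n)$. In (3), subtract $M$ times the second row from the first. Every transition with $X^{(1)}-MX^{(2)}\ne0$ has $Z^{(2)}=0$, where superscripts denote coordinates. The new first row is therefore exactly the scalar recursion for $x_n=t_n/h$, with score
$$(X^{(1)}-MX^{(2)})\,g(Z^{(1)}hx-\xi)$$
and mean $\Phi/T$.

The interval $[x^\dagger-a,x^\dagger+a]$ contains $0$ and lies in $[-2a,2a]$. By (12) and Lemma 1, $x_n\to x^\dagger$ with probability tending to one. We work on this event. We may also assume that the transition $0\to o$ occurs by time $n_0$.

Only that transition contributes to $D_n:=n(\hat H_n)_{22}$. Hence $0<D_n\le n$, and the triangular system determines $y_n$. The ergodic theorem, the convergence of $x_n$ and the bound $|g|<1$ give
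$$\liminf_n\,(G_n)_2/\tau\ge\{\Lambda f(Mx^\dagger)-1\}/T\ge c_1/T.$$
Also $(\hat H_n)_{21}(t_n-\bar t_n)\to0$. With $c_2=c_1/(2T)$, the second row of (3) yields, for all large $n$,

$$y_n-\bar y_n\le-c_2n/D_n\le-c_2.\tag{13}$$

Since $\bar y_{n+1}-\bar y_n=(y_n-\bar y_n)/(n+1)$, both $\bar y_n$ and $y_n$ tend to $-\infty$. Hence $D_n/n\to0$, and (13) gives $|y_n|\ge c_2n/D_n$ eventually.

The sequences $t_n$ and $\xi_n$ are bounded, and $g'(z)\le|z|^{-3}$. Therefore
$$0\le D_{n+1}-D_n=O(|y_n|^{-3})=O\big((D_n/n)^3\big).$$
This first gives $D_{n+1}\le D_n(1+1/(2n))$ eventually, so $D_n=O(\sqrt n)$. It then gives $D_{n+1}-D_n=O(n^{-3/2})$, so $D_n$ is bounded. Thus $\liminf|y_n|/n>0$, which proves (ii). ∎

**Proof of Corollary 3.** A pair is safe if $\kappa\le(1-\gamma)/(250\sqrt L)$, and unsafe if $\kappa\ge C(1-\gamma)/\sqrt L$. For the first claim, note that $\kappa>\alpha$ and that $\kappa\to\alpha$ as $\tau\to\infty$. For the second, put $\kappa=\tau^{-1-r}$. ∎

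### 6.3 Proof of Results in Section 4

Constants in this subsection may depend on $\gamma$.

A *network* is a map $\mathcal N(w)=\sum_jx_j\,g(z_j^\top w-c_j)$ on $\mathbb R^N$. It has *size* at most $S$ if $N$, the number of terms, and all $|x_j|,|z_j|,|c_j|$ are at most $S$.

A *path* has a weight $\omega>0$, features $x_1,\dots,x_\ell\in\mathbb R^N$ and offsets $c_1,\dots,c_\ell$. With $x_{\ell+1}=0$, its field is
$$\omega\sum_{i=1}^\ell x_i\,g\big((x_i-\gamma x_{i+1})^\top w-c_i\big).$$
The field $\Psi$ of a *path system* is the sum of the fields of its paths. The system has size at most $S$ if $S$ bounds $N$, the number of paths, the total weight, and the norms of all features and offsets. All paths below have length bounded in terms of $\gamma$.

**Lemma 3 (Representation).** *Given a network of size at most $S$ and an integer $m\ge1$, one can construct path systems of size $O(Sm)$ with the following properties.*

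*(a) For every $\gamma\in(0,1)$: $\Psi=\mathcal N+E$, where $w^\top E(w)\ge0$ and $|E(w)|\le CS^3|w|/m$.*

*(b) For $\gamma>1/2$: $\sup_w|\Psi(w)-\mathcal N(w)|\le CS^2/m$.*

*In both systems, the sum of $\omega xx^\top$ over all path states dominates $\sum_jx_jx_j^\top$.*

*Proof.* Define
$$\sigma_\rho(z)=\frac1{2m+1}\sum_{l=-m}^mg(\rho(z-l)),\qquad y_j=\frac{x_j-z_j}\gamma.$$
For each $j$ and each $|l|\le m$, take a path of weight $1/(2m+1)$ with features $(x_j,y_j)$ and offsets $(c_j,l)$. The resulting field is $\mathcal N+E$, where
$$E(w)=\sum_jy_j\,\sigma_1(y_j^\top w).$$
The function $\sigma_1$ is odd and increasing. Since $\sum_{l\in\mathbb Z}g'(z-l)$ is bounded, $\sigma_1'\le C/m$. This proves (a).

For (b), fix $k$ with $\sum_{i=1}^k\gamma^i>1$. Define $p_0=1$ and $p_i=\gamma p_{i-1}-\rho$. Here $\rho\in(0,1)$ is a rational constant, small enough that $\Pi=\sum_{i=1}^kp_i>1$.

For each $j$ and $l$, add a path of weight $1/\{(2m+1)(\Pi-1)\}$ with features $(p_ky_j,\dots,p_1y_j,p_0y_j)$ and offsets $(-\rho l,\dots,-\rho l,l)$. For a given $j$, these paths contribute
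$$\frac{y_j}{\Pi-1}(\sigma_1-\Pi\sigma_\rho)(y_j^\top w).$$
Hence
$$\Psi(w)-\mathcal N(w)=\frac\Pi{\Pi-1}\sum_jy_j(\sigma_1-\sigma_\rho)(y_j^\top w).$$
By (1), $|g(z)-g(\rho z)|\le1/(1+\rho^2z^2)$. Summing over $l$ gives $\sup|\sigma_1-\sigma_\rho|\le C/m$, which proves (b).

The last assertion holds because the two-state paths starting at $x_j$ have total weight one. ∎

The offsets cannot be used as rewards, since rewards of order $\tau$ would violate Condition 3. The next lemma produces them from the Huber bias instead.

**Lemma 4 (Embedding).** *Consider a path system of size at most $S$ with $\sum\omega xx^\top\succeq I$. There is $R=O(S^7)$ such that the following holds whenever $\kappa\le1/R$. One can construct an instance with $d=N+1$, $\theta^*=0$ and leverage at most $R\kappa^{-2}$, together with numbers $T,\eta>0$, such that*
$$(\Psi_1,\Psi_2)(w,t):=\frac T\tau F_\tau(\tau w,\tau t)\in\mathbb R^N\times\mathbb R$$
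*satisfies, for all $w$:*

*(a) $|\Psi_1(w,t)-\Psi(w)|\le0.01$ if $|t-1|\le\eta$;*

*(b) $\Psi_2\ge1$ if $t\ge1+\eta$, and $\Psi_2\le-1$ if $t\le1-\eta$;*

*(c) $|(\Psi_1,\Psi_2)|\le R\,\|F_\tau\|_*/(\tau\kappa)$.*

*Proof.* Take the rewards of Lemma 2 with a rational $\lambda\in[\kappa/2,\kappa]$. Put $\eta=c_3S^{-3}$ and $\Omega=C_3S^5$. We choose $c_3$ small, then $C_3$ large, and finally the constant in $R$ large. By bisection, find a rational $\hat a$ with $|a/\hat a-1|\le\eta/2$.

Along each path, define $J_{\ell+1}=0$ and $J_i=c_i+\gamma J_{i+1}$, and give state $i$ the feature $(x_i,-J_i)$. Add a one-state path with feature $(0,\hat a)$ and weight $\Omega/\hat a^2$.

Join all paths at a hub with zero feature. The hub holds with probability $1/2$. Otherwise the chain selects a path with probability proportional to its weight, traverses it, and returns. The mixing time is bounded because the path lengths are. A state on a path of weight $\omega$ has stationary probability $\omega/T$, where $T=O(\Omega\kappa^{-2})$ is the normalizing constant.

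Write $z_i=x_i-\gamma x_{i+1}$. Summing over the original path states,
$$\Psi_1=\sum\omega x_if(z_i^\top w-tc_i),\qquad\Psi_2=\frac\Omega{\hat a}f(\hat at)-\sum\omega J_if(z_i^\top w-tc_i).$$

By (6), $|\Psi_1-\Psi|\le CS^2(\lambda^{1/3}+S|t-1|)$. This gives (a).

The last sum in $\Psi_2$ is $O(S^2)$. Lemma 2 gives $f(\hat a(1+\eta))\ge c\hat a\eta$ and $f(\hat a(1-\eta))\le-c\hat a\eta$. Since $f$ is increasing and $\Omega\eta=c_3C_3S^2$, we obtain (b).

For $v=(w,t)$,
$$T\,v^\top\Gamma v=\sum\omega(x_i^\top w-J_it)^2+\Omega t^2\ge\tfrac12|w|^2+(\Omega-CS^3)t^2\ge\tfrac12|v|^2.$$
So the leverage is at most $2T\max_s|\phi(s)|^2=O(S^7\kappa^{-2})$.

The same expression gives $T\Gamma\preceq C\Omega I$. Therefore
$$T|F_\tau|\le\sqrt{CT\Omega}\,\|F_\tau\|_*=O(\Omega/\kappa)\|F_\tau\|_*,$$
which proves (c). ∎

**Proof of Theorem 4.** In each part we build a network, apply Lemma 3, and then apply Lemma 4. We take either $(\alpha,\tau)=(0,A)$ or $(\alpha,\tau)=(1/A,A)$. With the second choice, Lemma 2 has zero clean rewards. The integer $A$ is polynomially large and is chosen so that $\kappa^\nu\le1/(100R)$.

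The construction takes polynomial time, and the leverage is at most $\kappa^{-2-\nu}$. By Lemma 4(c), any $\nu$-root $\tau(w,t)$ has $|(\Psi_1,\Psi_2)|\le0.01$. Parts (b) and (a) then give $|t-1|<\eta$ and

$$|\Psi(w)|\le0.03,\tag{14}$$

with $0.01$ to spare.

For existence of roots we use a standard consequence of Brouwer's theorem. Consider a continuous field on a product of balls. If each block of the field points strictly outward whenever that block of the argument is on its boundary, then the field has a zero. Lemma 4(b) supplies this condition for $t\in[1-\eta,1+\eta]$.

*Part (i).* An instance of Pure-Circuit has $N$ nodes, each the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to two kinds of constraint.

- A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and must be $0$ if some input is $1$.
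- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

For the output $i$ of a NOR gate with inputs $j,j'$, put $\ell_i(w)=-(w_j+w_{j'}+1)$. For the two outputs of a PURIFY gate with input $j$, put $\ell_i(w)=w_j+\frac12$ and $\ell_i(w)=w_j-\frac12$, respectively. Define the network
$$\mathcal N_i(w)=10\,g(w_i/10)-g(100\,\ell_i(w)).$$
Apply Lemma 3(a), with $m$ polynomially large so that $|E(w)|\le0.01$ for $|w|\le7N$.

Treating $|w_i|\le2$ and $|w_i|\ge2$ separately gives $w_i\mathcal N_i(w)\ge|w_i|/2-3$. Hence
$$w^\top\Psi(w)\ge|w|/2-3N.$$
It follows that $w^\top\Psi_1>0$ when $|w|=7N$ and $|t-1|\le\eta$. So an exact root exists.

The same inequality shows that (14) forces $|w|\le7N$, and hence $|\mathcal N_i(w)|\le0.04$ for every $i$. By (1), this implies
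$$|w_i|\le1.05,\qquad|w_i-g(100\ell_i(w))|\le0.05.$$

Assign node $i$ the value $1$ if $w_i\ge0.9$, the value $0$ if $w_i\le-0.9$, and $\bot$ otherwise. Then $\ell_i\ge0.4$ forces the value $1$, and $\ell_i\le-0.4$ forces the value $0$.

At a NOR gate, two zero inputs give $\ell_i\ge0.8$, and an input equal to one gives $\ell_i\le-0.85$. At a PURIFY gate, one of $w_j\pm\frac12$ has absolute value at least $\frac12$. If $|w_j|\ge0.9$, both have the sign of $w_j$ and absolute value at least $0.4$. Thus every gate is satisfied.

*Part (ii).* We reduce from 3-SAT. Consider a formula with $p$ variables and $q$ clauses, and put $B=100(p+q)$. For clause $j$, let $\ell_j(w)$ be the sum of its three variables, each taken with the sign of its literal. On $\mathbb R^{p+1}$ define
$$\mathcal N_i(w)=10\,g(w_i/10)-g(Bw_i),\qquad1\le i\le p,$$
$$\mathcal N_0(w)=g(w_0)+\sum_{i=1}^p\big\{g(B(w_i+0.85))-g(B(w_i-0.85))\big\}+\sum_{j=1}^q\big\{1-g(B(\ell_j(w)+2))\big\}.$$
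This is a network, because $1=\frac53g(3/4)$. Every term in braces is nonnegative. Apply Lemma 3(b) with uniform error at most $0.01$.

Suppose the formula is unsatisfiable, and fix any $w$. If $|w_i|\le0.8$ for some $i\ge1$, the corresponding term in braces is at least $2g(5)>1.9$. Otherwise the signs of $w_1,\dots,w_p$ falsify some clause. That clause has $\ell_j\le-2.4$, so its term exceeds $1.9$. Thus $\mathcal N_0\ge0.9$ everywhere. By (14), there is no $\nu$-root.

Suppose the formula is satisfiable. Consider the box in which $w_0\in[-1,1]$ and $w_i\in\pm[0.9,1.1]$, with signs given by a satisfying assignment. Every clause has $\ell_j\ge-1.3$ there. By (1), the terms in braces sum to at most $400(p+q)/B^2\le0.04$.

On this box, each coordinate of $\mathcal N$ is therefore at least $0.09$ on its upper face and at most $-0.09$ on its lower face. Since $|\Psi_1-\mathcal N|\le0.02$ for $|t-1|\le\eta$, the field $(\Psi_1,\Psi_2)$ points outward on the product of the box with $[1-\eta,1+\eta]$. Hence (2) has an exact root. ∎
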